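\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\rset}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\title{Optimal dimension-free rates of convergence to a fixed solution\\ under weak linear regularity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent P\u atra\c scu showed that, under weak linear regularity, the stochastic proximal point (SPP) algorithm approaches the optimal set at rate $\mathcal{O}(1/k)$ in mean square. When there are several solutions, the limit of SPP can be random, so independent runs need not agree. We determine the cost of converging to one deterministic solution, which may depend on the problem in any way. For methods that make one oracle call per fresh sample, the optimal dimension-free mean-square error after $k$ calls is of order $\log^2 k/k$. The upper bound is attained by a multilevel combination of SPP runs that estimates the mean of the random limit. The lower bound holds for all randomized methods, already on convex feasibility problems. It requires the condition number of the class to exceed an absolute constant and the admissible initial distance to be at least the noise level. Under the same provisos, $\log^2 k/k$ is also the optimal order for smooth convex functions with quadratic growth and stochastic gradients of bounded variance.
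\end{abstract}

\noindent\textbf{Keywords:} stochastic proximal point, stochastic alternating projections, weak linear regularity, quadratic growth, reproducibility, multilevel Monte Carlo, lower bounds

\section{Introduction}

A convex feasibility problem (CFP) asks for a common point of closed convex sets $\{X_\xi\}_{\xi\in\Omega}$. Stochastic alternating projections solve it by projecting onto one sampled set at a time, and converge linearly when the sets are linearly regular \cite{Ned,NRP}. For the more general model
\begin{equation}\label{problem}
F^*=\min_{x\in\rset^n}\;F(x):=\E[F(x;\xi)],
\end{equation}
with convex components, the corresponding scheme is stochastic proximal point (SPP):
\[
x^{k+1}=\arg\min_z\;F(z;\xi_k)+\frac{1}{2\mu_k}\norm{z-x^k}^2 .
\]
P\u atra\c scu \cite{Pat} introduced a \emph{weak linear regularity} property that covers both linearly regular sets and strongly convex models. It allows the optimal set $X^*$ to be large, and it yields $\E[\dist^2_{X^*}(x^k)]=\mathcal{O}(1/k)$ for suitable stepsizes.

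The rate theorem \cite[Theorem 4.3]{Pat} is printed with the stronger criterion $\E\norm{x^k-x^*}^2$, although its proof and the abstract of that paper concern the distance to $X^*$. The two criteria differ. Start from the origin of $\rset^2$ and sample the halfplanes $\{x_1\ge1\}$ and $\{x_1+x_2\ge2\}$ with equal probabilities. Depending on the first sample, SPP stops at $(1,1)$ or at $(3/2,1/2)$. Therefore $\min_{x^*\in X^*}\E\norm{x^k-x^*}^2\to1/8$, whatever the stepsizes. The stronger criterion is the one needed if independent runs are to return nearly the same solution. This raises two questions:

\vspace{3pt}
\noindent\emph{Under weak linear regularity, can some method converge to a deterministic solution at rate $\mathcal{O}(1/k)$? If not, what is the best rate?}
\vspace{3pt}

\noindent We answer them for dimension-free guarantees and for methods which, like SPP, use each sample in one oracle call. Our contributions are the following. The lower bounds need the parameter conditions of Theorem \ref{th_lower} and use dimension polynomial in $k$.

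\noindent$(i)$ A multilevel version of SPP converges to a deterministic solution with mean-square error $\mathcal{O}(\log^2k/k)$, under the assumptions of \cite{Pat} and with knowledge of the regularity constant (Theorem \ref{th_upper}).

\noindent$(ii)$ No method with a stochastic proximal oracle has a better worst-case order, whichever solution it aims at (Theorem \ref{th_lower}$(i)$). Hence the $\mathcal{O}(1/k)$ bound cannot be extended from the optimal set to a point, even by changing the algorithm.

\noindent$(iii)$ The same order is optimal for smooth convex functions with quadratic growth, accessed through unbiased gradients of bounded variance (Theorem \ref{th_lower}$(ii)$). This separates quadratic growth from strong convexity, where the order is $1/k$.

\noindent$(iv)$ With a proximal oracle, $\mathcal{O}(1/k)$ remains impossible for unconstrained problems with quadratic growth and uniformly smooth components. On this subclass we prove only the weaker bound $\Omega(\log k/k)$ (Theorem \ref{th_lower}$(iii)$).

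\subsection{Related work}

Under strong convexity the solution is unique, and SPP converges to it at rate $\mathcal{O}(1/k)$ \cite{PN,AD}. Without uniqueness, quasi-Fej\'er arguments give convergence to a \emph{random} solution \cite{Bia,CP}; see \cite{PP} for recent quantitative results under regularity assumptions. Our Lemma \ref{lem_step} is the one-step estimate behind \cite[Theorem 4.2]{Pat}, and Lemma \ref{lem_limit} is a standard consequence of such an estimate.

The usual way to obtain a deterministic limit is to aim at the minimum-norm solution. In \cite{Mad}, a stochastic Haugazeau method is shown to converge to the best approximation in mean square. In \cite{KWD}, SGD with decaying Tikhonov regularization is analyzed, and Corollary 2.6 there gives the mean-square rate $\mathcal{O}(k^{-1/8})$ for smooth convex functions satisfying the Polyak--\L ojasiewicz inequality. These works solve a more specific problem than ours. Leaving the choice of solution free permits our much faster rate, and makes our lower bound apply to every selection rule.

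The deviation between independent runs was studied by Ahn et al.\ \cite{Ahn} and subsequently in \cite{Zha}. For $\varepsilon$-accurate methods using $k$ stochastic gradients of unit variance, the optimal squared deviation found in \cite{Ahn} has order $1/(k\varepsilon^2)$ for smooth convex functions and $\min\{1/k,\varepsilon\}$ for smooth strongly convex functions. We are not aware of earlier sharp bounds for the intermediate case of quadratic growth, or for weak linear regularity.

Our algorithm uses the multilevel Monte Carlo method of Heinrich and Giles \cite{Hei,Gil}, in its critical regime, where the factor $\log^2k$ is familiar in upper bounds. Multilevel estimators of a unique minimizer were used to reduce bias in \cite{BG,ACJJS}, and \cite{ACJJS} telescopes SGD runs of doubling lengths. We apply that device to the mean of a random limit. The lower bound hides the problem by random rotations, a standard technique \cite{WS,CDHS}. Its new ingredients are the hard problems and the argument that the calls must be divided among $\log k$ scales.

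\medskip
\noindent\textbf{Notations.} We write $[m]=\{1,\dots,m\}$ and $t_+=\max\{t,0\}$. The norm is Euclidean, $\mathbb{B}(c,r)$ is a closed ball, and $\pi_X$ and $\dist_X$ are the projection onto $X$ and the distance to $X$. Logarithms are in base 2. The symbol $k_0$ denotes a sufficiently large absolute constant. We do not optimize numerical constants.

\subsection{Problem formulation}

The components in \eqref{problem} are proper, convex and lower semicontinuous, and form a normal integrand. For $\mu>0$, let $F_\mu(x;\xi)$ and $z_\mu(x;\xi)$ be the minimum value and the minimizer of $F(z;\xi)+\frac1{2\mu}\norm{z-x}^2$ over $z$. Put $F_\mu(x)=\E[F_\mu(x;\xi)]$ and $F^*_\mu=\inf F_\mu$. We use the following assumptions from \cite{Pat}. The first is the part of \cite[Assumption 1.1]{Pat} that concerns the zero subgradient.

\begin{assumption}\label{as_basic}
The value $F^*$ is finite and $X^*\ne\emptyset$. Every $x^*\in X^*$ has subgradients $g_F(x^*;\xi)\in\partial F(x^*;\xi)$ with $\E[g_F(x^*;\xi)]=0$ and $\E\norm{g_F(x^*;\xi)}^2\le\mathcal{S}$.
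\end{assumption}

\begin{assumption}[weak linear regularity]\label{as_wlr}
There are $\beta\ge0$ and a nonincreasing function $\mu\mapsto\sigma_{F,\mu}>0$ such that
\begin{equation}\label{wlr}
\frac{\sigma_{F,\mu}}{2}\dist^2_{X^*}(x)\le F_\mu(x)-F_\mu^*+\mu\beta\qquad\forall x\in\rset^n,\ \mu>0 .
\end{equation}
\end{assumption}

\noindent Assumption \ref{as_basic} gives the components integrable affine minorants. By Fatou's lemma $F$ is lower semicontinuous, so the convex set $X^*$ is closed.

Fix positive parameters $\sigma,\bar\mu,B,R$ with $\bar\mu\sigma\le1$. The number $1/(\bar\mu\sigma)$ serves as a condition number. We consider three classes of problems, in all dimensions, each with $\dist_{X^*}(0)\le R$.
\begin{itemize}
\item[$\mathcal{P}$:] Assumptions \ref{as_basic} and \ref{as_wlr} hold with $\sigma_{F,\bar\mu}\ge\sigma$ and $\mathcal{S}+2\beta\le B$. The oracle receives $x$ and any $\mu>0$, and returns $z_\mu(x;\xi)$.
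\item[$\mathcal{G}$:] $F$ is convex, $\nabla F$ is $1/\bar\mu$-Lipschitz, and $F-F^*\ge\frac\sigma2\dist^2_{X^*}$. The oracle receives $x$ and returns $g(x;\xi)$, where $\E[g(x;\xi)]=\nabla F(x)$ and $\E\norm{g(x;\xi)-\nabla F(x)}^2\le B$.
\item[$\mathcal{P}_{\rm sm}$:] the problems in $\mathcal{P}$ of the form $F(x;\xi)=F(x)+\langle g_\xi,x\rangle$, with $F$ as in $\mathcal{G}$.
\end{itemize}
Every call uses a fresh independent sample $\xi$. A \emph{method} knows the dimension and the parameters, makes $k$ adaptive calls, and outputs a point $\hat x$. It may be randomized and may perform any measurable computation. For a class $\mathcal{C}$ we study
\[
\mathcal{E}_k(\mathcal{C})=\inf_{\text{methods}}\ \sup_{\text{problems in }\mathcal{C}}\ \min_{x^*\in X^*}\ \E\norm{\hat x-x^*}^2 .
\]

\begin{remark}
The point $x^*$ may depend on the problem, the method and $k$, but not on the run. If $\hat x$ is square integrable and $\hat x'$ is the output of an independent run, then
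\begin{equation}\label{deviation}
\min_{x^*\in X^*}\E\norm{\hat x-x^*}^2=\frac12\E\norm{\hat x-\hat x'}^2+\dist^2_{X^*}(\E\hat x).
\end{equation}
Thus $\mathcal{E}_k$ combines accuracy with the deviation measure of \cite{Ahn}.
\end{remark}

\section{Hard problems satisfying weak linear regularity}\label{sec_hard}

All our hard problems have the same optimal set, a product of balls with geometrically decreasing radii. Fix $k\ge k_0$, put $d=k^6$, and let $J$ be the integer with
\[
8k\le4^J<32k .
\]
We work in $\rset^n=(\rset^{d+1})^J$, write $x=(x_1,\dots,x_J)$, and let $e_0,\dots,e_d$ be the standard basis of $\rset^{d+1}$. Put $w_j=2^{-j}$ and $c_j=2w_je_0$. For $0\le l\le J$ define
\[
K_l=\prod_{1\le j\le l}\mathbb{B}(c_j,w_j)\times\prod_{l<j\le J}\mathbb{B}(0,3w_j),\qquad D_l=\dist_{K_l},\qquad K=K_J,\qquad D=D_J .
\]
The sets $K_l$ decrease with $l$. Every point of $\mathbb{B}(0,3w_j)$ is within $4w_j$ of $\mathbb{B}(c_j,w_j)$, and $\sum_{j>l}16w_j^2\le9w_l^2$. Hence
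\begin{equation}\label{sandwich}
D_l\le D\le D_l+3w_l .
\end{equation}
Let $\delta_j(x)=(\norm{x_j-c_j}-w_j)_+$ and $a_j(x)=\delta_j(x)/(\delta_j(x)+w_j)$. Then
\begin{equation}\label{residual}
(x-\pi_{K_l}(x))_j=a_j(x)(x_j-c_j),\qquad a_j(x)\le\min\{1,D_l(x)/w_j\}\qquad(j\le l).
\end{equation}
For $j>l$, block $j$ of this residual is a nonnegative multiple of $x_j$.

We will design oracles that reveal each center $c_j$ only in combination with a random basis vector. In the next definition $\xi=(i,\omega)$, where $i$ is uniform on $[d]$ and $\omega$ is an independent variable with finitely many values. A gradient oracle ignores the argument $\mu$.

\begin{definition}\label{def_masked}
An oracle $O(x,\mu;\xi)\in\rset^n$ is \emph{$I$-masked} if there are measurable real functions $\alpha_j=\alpha_j(x,\mu;\xi)$ such that, for every query $(x,\mu)$, we have $\sum_{j}\E[\alpha_j^2]\le I$ and, with probability at least $1-\frac1{4k}$,
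\begin{equation}\label{masked}
O(x,\mu;\xi)_j\in\spn\{x_j,\ e_i+\alpha_jc_j\}\qquad\forall j\in[J].
\end{equation}
\end{definition}

\noindent One may think of $\alpha_j^2$ as the information that a call provides about block $j$. Lemma \ref{lem_rotation} will show that the squared error in a block is essentially at least the reciprocal of the information gathered there. Dividing a total of $Ik$ among $J$ blocks then forces an error of order $J^2/(Ik)$. The difficulty is to keep $I$ bounded as $J$ grows, while preserving regularity.

\subsection{Convex feasibility problems}

The slack $\mu\beta$ in \eqref{wlr} allows sets that describe $K$ to accuracy $w_l$ to be sampled with probability only $w_l^2$. We enlarge these sets along a random direction, in such a way that more distant queries receive noisier answers. For $l\in[J]$ and $i\in[d]$, let $\zeta^{l,i}$ have blocks $2^{(l-j)/4}e_i$ for $j\le l$ and $0$ for $j>l$. Define
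\[
X_{l,i}=\left\{x:\ D_l(x-s\zeta^{l,i})\le4\sqrt{w_ls}\ \text{ for some }s\ge0\right\}\supseteq K_l .
\]
Put $\eta=w_J/8$, and call the index $i$ \emph{typical for $x$} if
\[
|\langle x_j-c_j,e_i\rangle|\le\eta\norm{x_j-c_j}\qquad\forall j\in[J].
\]
By Bessel's inequality, at most $J/\eta^2\le2048Jk$ indices are not typical for a given $x$. For $k\ge k_0$ their proportion is at most $\frac1{8k}$.

\begin{lemma}\label{lem_geometry}
The sets $X_{l,i}$ are closed and convex. If $i$ is typical for $x$, then:
\begin{enumerate}
\item[$(i)$] If $D_l(x)\le3w_l$, then $x\in X_{l,i}$.
\item[$(ii)$] If $x\notin X_{l,i}$, then $\pi_{X_{l,i}}(x)_j\in\spn\{x_j,e_i+\alpha_jc_j\}$ for all $j$, with coefficients satisfying
\[
w_l^2\sum_j\alpha_j^2\le4w_l^2+144\left(w_l/D(x)\right)^{2/3}.
\]
\item[$(iii)$] If $D(x)\ge2^{10}w_l$, then $\dist_{X_{l,i}}(x)\ge D(x)/8$.
\end{enumerate}
\end{lemma}
\begin{proof}
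See the Appendix.
\end{proof}

\noindent Let the random set $X_\xi$ be $X_{l,i}$ with probability $4^{-l}$ for each $l\in[J]$, where $i$ is uniform. Let it be $K$ with probability $4^{-J}$, and $K_0$ with the remaining probability, which is at least $1/2$. The components of the CFP are the indicator functions of these sets. Its solution set is $K$, and its proximal oracle returns $\pi_{X_\xi}(x)$.

\begin{theorem}\label{th_cfp}
The oracle $\pi_{X_\xi}$ is $200$-masked. If $\bar\mu\sigma\le1/8$, $R^2\ge B/\sigma^2$ and $\lambda=(2^{-27}B/\sigma^2)^{1/2}$, then the CFP with sets $\lambda X_\xi$ belongs to $\mathcal{P}$.
\end{theorem}
\begin{proof}
Fix $x$ and write $D=D(x)$. Take $\alpha_j$ from Lemma \ref{lem_geometry}$(ii)$ when it applies, and $\alpha_j=0$ otherwise. If $X_\xi=K_0$ or $x\in X_\xi$, block $j$ of the answer is a multiple of $x_j$. So \eqref{masked} can fail only if $K$ is drawn or $i$ is not typical, which has probability at most $4^{-J}+\frac1{8k}\le\frac1{4k}$. By part $(i)$ of the lemma, only levels with $3w_l<D$ contribute to $\E[\alpha_j^2]$. Therefore
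\[
\sum_j\E[\alpha_j^2]\le\frac43+144\sum_{l:\,3w_l<D}\left(\frac{w_l}{D}\right)^{2/3}\le\frac43+\frac{144\cdot3^{-2/3}}{1-2^{-2/3}}\le200 .
\]

Next we claim that
\begin{equation}\label{holder}
\E[\dist^2_{X_\xi}(x)]\ge\min\{D^2/8,\ 2^{-29}D^4\}.
\end{equation}
If $D\ge6$, then $D_0(x)\ge D/2$ by \eqref{sandwich}, and $K_0$ contributes at least $D^2/8$. If $0<D<6$, choose the integer $l\ge1$ with $2^{10-l}\le D<2^{11-l}$. When $l\le J$, at least half of the indices are typical, so by Lemma \ref{lem_geometry}$(iii)$ level $l$ contributes at least $4^{-l}D^2/128\ge2^{-29}D^4$. When $l>J$, the set $K$ contributes $4^{-J}D^2\ge2^{-22}D^4$. This proves \eqref{holder}.

For the dilated problem, $\mathcal{S}=0$, $F_\mu^*=0$ and $2\mu F_\mu(x)=\E[\dist^2_{\lambda X_\xi}(x)]$. With $r=\dist_{\lambda K}(x)$, inequality \eqref{holder} and the arithmetic-geometric mean inequality give
\[
2\mu F_\mu(x)+\mu^2B\ge\min\left\{\frac{r^2}{8},\frac{\sigma^2r^4}{4B}\right\}+\mu^2B\ge\min\left\{\frac18,\mu\sigma\right\}r^2 .
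\]
This is \eqref{wlr} with $\beta=B/2$ and $\sigma_{F,\mu}=\min\{\sigma,\frac1{8\mu}\}$. Finally, $\dist_{\lambda K}(0)\le\lambda\le R$.
\end{proof}

\subsection{Smooth functions with quadratic growth}

Define convex nondecreasing functions $h_l$ on $[0,\infty)$ by $h_l(0)=0$ and
\[
h_0'(t)=t,\qquad h_l'(t)=\min\{(t-w_l)_+,w_l\}\quad(1\le l<J),\qquad h_J'(t)=\min\{t,w_J\}.
\]
The function $f(x)=\sum_{l=0}^Jh_l(D_l(x))$ is convex and nonnegative, and vanishes exactly on $K$.

\begin{lemma}\label{lem_smooth}
We have $f\ge D^2/96$, and $\nabla f$ is $18$-Lipschitz. Moreover,
\[
\nabla f(x)_j=p_j(x)x_j-b_j(x)c_j,\qquad\text{where }\ p_j(x),b_j(x)\ge0\ \text{ and }\ \sum_jb_j(x)\le60 .
\]
\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

\noindent Let $\omega$ be a uniform random sign. We define a stochastic gradient and a family of convex components by
\[
g(x;\xi)_j=\nabla f(x)_j+\omega\sqrt{b_j(x)/60}\;e_i,\qquad f(x;\xi)=f(x)+\frac{\omega}{\sqrt J}\sum_j\langle e_i,x_j\rangle .
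\]

\begin{theorem}\label{th_smooth}
Let $\bar\mu\sigma\le1/2000$, $R^2\ge B/\sigma^2$ and $\lambda=\sqrt{B/2}/(96\sigma)$.
\begin{enumerate}
\item[$(i)$] The oracle $g$ is $3600$-masked. The function $F(x)=96\sigma\lambda^2f(x/\lambda)$, with oracle $96\sigma\lambda\,g(x/\lambda;\xi)$, belongs to $\mathcal{G}$.
\item[$(ii)$] The proximal oracle of $f(\cdot;\xi)$ is $3600J$-masked. The problem with components $96\sigma\lambda^2f(x/\lambda;\xi)$ belongs to $\mathcal{P}_{\rm sm}$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma \ref{lem_smooth}, $F\ge\sigma\dist^2_{\lambda K}$ and $\nabla F$ has Lipschitz constant $1728\sigma\le1/\bar\mu$. Also $\dist_{\lambda K}(0)\le\lambda\le R$.

$(i)$ The oracle $g$ is unbiased with variance at most 1, so the rescaled oracle has variance at most $B/2$. Relation \eqref{masked} always holds with $\alpha_j=-\omega\sqrt{60\,b_j(x)}$, and $\sum_j\alpha_j^2\le3600$.

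$(ii)$ The proximal point $z$ of $f(\cdot;\xi)$ at $(x,\mu)$ satisfies
\[
(1+\mu p_j(z))z_j=x_j-\frac{\mu\omega}{\sqrt J}(e_i+\alpha_jc_j),\qquad\alpha_j=-\omega\sqrt J\,b_j(z).
\]
This gives \eqref{masked} with $\sum_j\alpha_j^2\le3600J$. The rescaled components are $F(x)+\langle g_\xi,x\rangle$, with $\E[g_\xi]=0$ and $\norm{g_\xi}^2=B/2$. Thus Assumption \ref{as_basic} holds with $\mathcal{S}=B/2$. Let $M_\mu$ be the Moreau envelope of the function $F$ itself. Completing the square and applying Jensen's inequality, we get
\[
F_\mu(x)=\E[M_\mu(x-\mu g_\xi)]-\frac{\mu B}4\ge M_\mu(x)-\frac{\mu B}{4}\ge\frac{\sigma}{1+2\mu\sigma}\dist^2_{\lambda K}(x)-\frac{\mu B}4 .
\]
Since $F^*_\mu\le F^*=0$, relation \eqref{wlr} holds with $\beta=B/4$ and $\sigma_{F,\mu}=2\sigma/(1+2\mu\sigma)$. In particular $\sigma_{F,\bar\mu}\ge\sigma$ and $\mathcal{S}+2\beta=B$.
\end{proof}

\section{Multilevel Stochastic Proximal Point algorithm}

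Let
\[
t_0=\left\lceil\frac{2}{\bar\mu\sigma}\right\rceil,\qquad\mu_t=\frac{2}{\sigma(t+t_0+1)}\le\bar\mu .
\]
A \emph{run} starts at $x^0=0$ and iterates $x^{t+1}=z_{\mu_t}(x^t;\xi_t)$. On the class $\mathcal{G}$ it iterates $x^{t+1}=x^t-\mu_tg(x^t;\xi_t)$ instead. Its checkpoints are $y^l=x^{(2^l-1)t_0}$ for $l\ge0$.

We will see that a run converges to a random point $x^\infty\in X^*$. Since $X^*$ is convex, $\bar x=\E[x^\infty]$ is a deterministic solution. The algorithm estimates it through the telescoping sum of the increments $y^{l+1}-y^l$. Early increments have large variance but are cheap, so they are sampled more often.

\begin{flushleft}
\textbf{Multilevel SPP (MSPP)}, with budget $k\ge14t_0$:\\
1. Set $H=\lfloor\log(k/(7t_0))\rfloor$. For $0\le l<H$, set $\theta_l=1/H+2^{-l/2}$ and $N_l=\lceil\theta_l2^{H-l-1}\rceil$.\\
2. For each $l$, perform $N_l$ new independent runs up to checkpoint $l+1$, and let $\Delta_l$ be the average of their increments $y^{l+1}-y^l$.\\
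3. Output $\hat x=\Delta_0+\dots+\Delta_{H-1}$.
\end{flushleft}

\noindent Since $\sum_l\theta_l\le5$, the number of calls is at most
\[
\sum_{l<H}N_l2^{l+1}t_0\le t_0\left(5\cdot2^H+2^{H+1}\right)\le k .
\]
The algorithm uses $\sigma$ and $\bar\mu$, but not $B$ or $R$.

\section{Complexity of convergence to a fixed solution}

\subsection{Upper bound}

\begin{lemma}\label{lem_step}
Consider a problem in $\mathcal{P}$ or $\mathcal{G}$, and let $x^+$ be the result of one step from $x$ with stepsize $\mu\le\bar\mu$. Then
\[
\E\norm{x^+-y}^2\le\norm{x-y}^2-\mu\sigma\dist^2_{X^*}(x)+\mu^2B\qquad\forall y\in X^* .
\]
\end{lemma}
\begin{proof}
In $\mathcal{P}$, strong convexity of the proximal subproblem gives
\[
\E\norm{x^+-y}^2\le\norm{x-y}^2+2\mu(F^*-F_\mu(x)).
\]
For every $x'$, the subgradient inequality at $y$ implies
\[
F_\mu(x';\xi)\ge F(y;\xi)+\langle g_F(y;\xi),x'-y\rangle-\frac\mu2\norm{g_F(y;\xi)}^2 .
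\]
Hence $F^*\le F_\mu^*+\mu\mathcal{S}/2$, and \eqref{wlr} gives the claim. In $\mathcal{G}$, expand $\E\norm{x-\mu g(x;\xi)-y}^2$ and use quadratic growth together with the inequality $\langle\nabla F(x),x-y\rangle\ge F(x)-F^*+\frac{\bar\mu}2\norm{\nabla F(x)}^2$ for smooth convex functions.
\end{proof}

\begin{lemma}\label{lem_limit}
For a problem in $\mathcal{P}$ or $\mathcal{G}$, a run converges in mean square to a random point $x^\infty\in X^*$. For $t\le t'\le\infty$ and $s=t+t_0$,
\[
\E[\dist^2_{X^*}(x^t)]\le\frac{t_0^2R^2}{s^2}+\frac{4B}{\sigma^2s},\qquad\E\norm{x^{t'}-x^t}^2\le\frac{4t_0^2R^2}{s^2}+\frac{24B}{\sigma^2s}.
\]
\end{lemma}
\begin{proof}
Put $r_t=\E[\dist^2_{X^*}(x^t)]$. Lemma \ref{lem_step} with $y=\pi_{X^*}(x^t)$ gives
\[
s(s+1)r_{t+1}\le(s-1)s\,r_t+4B/\sigma^2 .
\]
Summing, $(s-1)s\,r_t\le(t_0-1)t_0R^2+4Bt/\sigma^2$, which implies the first bound. Now keep $y=\pi_{X^*}(x^t)$ fixed in all later steps. For finite $t'$ we obtain
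\[
\E\norm{x^{t'}-\pi_{X^*}(x^t)}^2\le r_t+B\sum_{\tau\ge t}\mu_\tau^2\le r_t+\frac{4B}{\sigma^2s}.
\]
Thus $\E\norm{x^{t'}-x^t}^2\le4r_t+8B/(\sigma^2s)$, which gives the second bound. The sequence is therefore Cauchy in $L^2$, and the bound passes to the limit. The limit lies in $X^*$ almost surely because $r_t\to0$.
\end{proof}

\begin{theorem}\label{th_upper}
For every problem in $\mathcal{P}$ or $\mathcal{G}$, the point $\bar x=\E[x^\infty]$ belongs to $X^*$ and does not depend on $k$. For all $k\ge14t_0$, the output of MSPP satisfies
\[
\E\norm{\hat x-\bar x}^2\le\frac{420\,t_0R^2}{k}+\frac{1008\,B}{\sigma^2}\,\frac{\log^2k}{k}.
\]
\end{theorem}
\begin{proof}
The set $X^*$ is closed and convex, so $\bar x\in X^*$. Put $\nu=B/(\sigma^2t_0)$ and $V_l=4R^24^{-l}+24\nu2^{-l}$. By Lemma \ref{lem_limit}, both $\E\norm{y^{l+1}-y^l}^2$ and $\E\norm{x^\infty-y^l}^2$ are at most $V_l$. Since $\E\hat x=\E y^H$ and $H\ge1$,
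\[
\norm{\E\hat x-\bar x}^2\le V_H\le2^{-H}(2R^2+24\nu).
\]
By independence of the runs, and since $\theta_l\ge\max\{1/H,2^{-l/2}\}$,
\[
\E\norm{\hat x-\E\hat x}^2\le\sum_{l<H}\frac{V_l}{N_l}\le2^{1-H}\sum_{l<H}\frac{4R^22^{-l}+24\nu}{\theta_l}\le2^{-H}(28R^2+48\nu H^2).
\]
Add the two bounds and use $2^{-H}\le14t_0/k$ and $1\le H\le\log k$.
\end{proof}

\subsection{Lower bound}

Let $U=\mathrm{diag}(U_1,\dots,U_J)$ have orthogonal blocks. Rotating a problem by $U$ turns its solution set $K$ into $UK$ and its oracle $O$ into $O^U(x,\mu;\xi)=U\,O(U^Tx,\mu;\xi)$.

\begin{lemma}\label{lem_rotation}
Let $k\ge k_0$, and let $O$ be $I$-masked with $1\le I\le\sqrt k$. For every method there is a $U$ such that its output after $k$ calls to $O^U$ satisfies
\[
\min_{x^*\in UK}\E\norm{\hat x-x^*}^2\ge\frac{J^2}{1000\,Ik}.
\]
\end{lemma}
\begin{proof}
We may assume that $\hat x$ is square integrable for every $U$. Draw $U_1,\dots,U_J$ independently from Haar measure, and put
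\[
x^*=\pi_K\left(U^T\E[\hat x\mid U]\right),\qquad\mathcal{R}=\E\norm{U^T\hat x-x^*}^2 .
\]
For each $U$, the point $Ux^*$ attains the minimum in the statement, so it suffices to bound $\mathcal{R}$ from below. Note that $x^*$ is a function of $U$ alone, and is therefore independent of the samples $\xi_t=(i_t,\omega_t)$.

Let $\bar O$ agree with $O$ when \eqref{masked} holds, and return $0$ otherwise. Run the method with $\bar O^U$, using the same samples and internal randomness. Each sample is independent of the corresponding query. Hence the event $G_1$ that no answer is replaced has probability at least $3/4$, and on $G_1$ the two runs coincide. In the run with $\bar O^U$, denote the query points by $Ux^1,\dots,Ux^k$ and the output by $Ux^{k+1}$. Let $\alpha_{j,t}$ be the coefficients at call $t$, and put
\[
q_j^t=e_{i_t}+\alpha_{j,t}c_j,\qquad Z=\spn\{e_0,e_{i_1},\dots,e_{i_k}\}\subseteq\rset^{d+1}.
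\]

\emph{Step 1: new directions tried by the method are almost orthogonal to $Z$.}
Condition on the internal randomness and on all the samples, so that $Z$ is fixed and only $U$ is random. Set $W_j^0=\{0\}$. For $t=1,\dots,k+1$, choose a unit vector $\tilde u_j^t\perp U_jW_j^{t-1}$ such that
\[
U_jx_j^t\in U_jW_j^{t-1}+\rset\tilde u_j^t .
\]
The choice is made by a fixed measurable rule from $U_jx_j^t$ and $U_jW_j^{t-1}$. Put $u_j^t=U_j^T\tilde u_j^t$ and, for $t\le k$, put $W_j^t=W_j^{t-1}+\spn\{u_j^t,q_j^t\}$. Let $\mathcal{H}_t$ record the vectors $u_j^\tau,q_j^\tau$ and their images under $U_j$, for all $j$ and all $\tau\le t$.

We claim that $\mathcal{H}_t$ determines the first $t$ answers and that, given $\mathcal{H}_t$, the $U_j$ are independent and uniform among the orthogonal maps with the recorded restrictions to $W_j^t$. Suppose this holds for $t-1$. Then $\mathcal{H}_{t-1}$ determines the next query, and hence the vectors $\tilde u_j^t$. Reveal their preimages $u_j^t$. These determine $x^t$, the vectors $q_j^t$, and the unrotated answer, whose block $j$ lies in $W_j^t$ by \eqref{masked}. Revealing the images $U_jq_j^t$ therefore determines the actual answer. At each stage we revealed the image or preimage of a vector that was already known. By invariance of Haar measure, this preserves conditional uniformity and independence, and the claim follows.

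In particular, given $\mathcal{H}_{t-1}$, the vector $u_j^t$ is uniform on the unit sphere of $(W_j^{t-1})^\perp$. That space has dimension at least $d-2k$, so $\E\norm{\pi_Z(u_j^t)}^2\le(k+1)/(d-2k)$. Let $G_2$ be the event that $i_1,\dots,i_k$ are distinct and
\[
\sum_{j\le J}\sum_{t\le k+1}\norm{\pi_Z(u_j^t)}^2\le k^{-2}.
\]
Removing the conditioning and using Markov's inequality, we see that $G_2$ fails with probability at most $k^2/d+Jk^2(k+1)^2/(d-2k)$. Since $d=k^6$, the event $G=G_1\cap G_2$ has probability at least $1/2$ for $k\ge k_0$.

\emph{Step 2: a direction that separates the output from $x^*$.}
Define
\[
v_j=e_0-2w_j\sum_{t\le k}\alpha_{j,t}e_{i_t},\qquad Q_j=w_j^{-2}+4\sum_{t\le k}\alpha_{j,t}^2,\qquad\rho_j=\Big(\sum_{t\le k}\langle x_j^*,e_{i_t}\rangle^2\Big)^{1/2}.
\]
On $G$, the vector $v_j\in Z$ is orthogonal to every $q_j^t$, and $\norm{v_j}^2=w_j^2Q_j$. Put $\hat v_j=v_j/\norm{v_j}$.

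Write $x_j^{k+1}=u+q$, with $u\in\spn\{u_j^t\}_{t\le k+1}$ and $q\in\spn\{q_j^t\}_{t\le k}\subseteq Z$. The vectors $u_j^t$ are orthonormal, so on $G$ the Cauchy--Schwarz inequality gives $\norm{\pi_Z(u)}\le\norm{u}/k$. It follows that $\norm{x_j^{k+1}}\ge\norm{u-\pi_Z(u)}\ge\norm{u}/2$, and
\[
|\langle x_j^{k+1},\hat v_j\rangle|=|\langle u,\hat v_j\rangle|\le\frac2k\norm{x_j^{k+1}}.
\]
On the other hand, $x_j^*\in\mathbb{B}(c_j,w_j)$ gives $\langle x_j^*,e_0\rangle\ge w_j$ and $\norm{x_j^*}\le3w_j$. The first of these implies $\langle x_j^*,\hat v_j\rangle\ge Q_j^{-1/2}-\rho_j$ on $G$. Combining these estimates, we have on $G$
\[
Q_j^{-1/2}\le\Big(1+\frac2k\Big)\norm{x_j^{k+1}-x_j^*}+\frac{6w_j}{k}+\rho_j .
\]
The indices $i_t$ are uniform and independent of $x^*$, so $\E[\rho_j^2]\le kw_j^2/d$. Square the last display and sum over $j$. Since $\sum_jw_j^2\le1/3$, and $x^{k+1}=U^T\hat x$ on $G$, we obtain for $k\ge k_0$
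\begin{equation}\label{riskbound}
\E\Big[\mathbf{1}_G\sum_j\frac1{Q_j}\Big]\le4\mathcal{R}+\frac{37}{k^2}.
\end{equation}

\emph{Step 3: dividing the information among the blocks.}
By Definition \ref{def_masked}, $\E\sum_jQ_j\le\frac43\,4^J+4Ik\le47Ik$. The Cauchy--Schwarz inequality and \eqref{riskbound} give
\[
\frac{J^2}{4}\le\Big(\E\sum_j\mathbf{1}_G\Big)^2\le\E\Big[\sum_jQ_j\Big]\;\E\Big[\mathbf{1}_G\sum_j\frac1{Q_j}\Big]\le47Ik\Big(4\mathcal{R}+\frac{37}{k^2}\Big).
\]
As $I\le\sqrt k$, this implies $\mathcal{R}\ge J^2/(1000Ik)$ for $k\ge k_0$.
\end{proof}

\begin{theorem}\label{th_lower}
There are absolute constants $C_1>0$ and $k_0$ such that the following hold for $R^2\ge B/\sigma^2$ and $k\ge k_0$.
\begin{enumerate}
\item[$(i)$] If $\bar\mu\sigma\le1/8$, then $\displaystyle\mathcal{E}_k(\mathcal{P})\ge C_1\frac{B}{\sigma^2}\frac{\log^2k}{k}$. This remains true if $\mathcal{P}$ is restricted to CFPs with finitely many sets.
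\item[$(ii)$] If $\bar\mu\sigma\le1/2000$, then $\displaystyle\mathcal{E}_k(\mathcal{G})\ge C_1\frac{B}{\sigma^2}\frac{\log^2k}{k}$.
\item[$(iii)$] If $\bar\mu\sigma\le1/2000$, then $\displaystyle\mathcal{E}_k(\mathcal{P}_{\rm sm})\ge C_1\frac{B}{\sigma^2}\frac{\log k}{k}$.
\end{enumerate}
In each case, problems of dimension $\mathcal{O}(k^6\log k)$ suffice.
\end{theorem}
\begin{proof}
The three classes are invariant under rotations, so they contain all rotations of the respective rescaled problems of Theorems \ref{th_cfp} and \ref{th_smooth}. A call to a rescaled oracle is simulated by one call to the original oracle, after rescaling $x$, $\mu$ and the answer. Lemma \ref{lem_rotation} therefore gives the lower bound $\lambda^2J^2/(1000Ik)$, with $I=200$, $3600$ and $3600J$ respectively. All three values are at most $\sqrt k$ for $k\ge k_0$. Finally, $J\ge\frac12\log k$, and in each case $\lambda^2$ is an absolute multiple of $B/\sigma^2$.
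\end{proof}

\begin{corollary}\label{cor_main}
Let $\bar\mu\sigma\le1/2000$ and $R^2\ge B/\sigma^2$. There are absolute constants $C_1,C_2>0$ such that, for $\mathcal{C}\in\{\mathcal{P},\mathcal{G}\}$ and all $k$ large enough in terms of the parameters,
\[
C_1\frac{B}{\sigma^2}\frac{\log^2k}{k}\le\mathcal{E}_k(\mathcal{C})\le C_2\frac{B}{\sigma^2}\frac{\log^2k}{k}.
\]
Moreover, if a sequence of methods satisfies $\E[\dist^2_{X^*}(\hat x)]=\mathcal{O}(1/k)$ uniformly on $\mathcal{C}$, then its worst-case deviation $\E\norm{\hat x-\hat x'}^2$ between independent runs is $\Omega(\log^2k/k)$.
\end{corollary}
\begin{proof}
The first statement combines Theorems \ref{th_upper} and \ref{th_lower}. The second follows from \eqref{deviation}, since $\dist^2_{X^*}(\E\hat x)\le\E[\dist^2_{X^*}(\hat x)]$ by convexity.
\end{proof}

\begin{remark}
Our lower bounds do not cover fixed dimension, or methods that query the same sampled component several times. On $\mathcal{P}_{\rm sm}$ the exact order remains between $\log k/k$ and $\log^2k/k$. The CFP of Theorem \ref{th_cfp} relies on the slack $\beta>0$. In the interpolation case $\mathcal{S}=\beta=0$, which includes linearly regular CFPs, letting $B\to0$ in Theorem \ref{th_upper} gives the rate $\mathcal{O}(1/k)$ without logarithms. We do not prove a matching lower bound for that case.
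\end{remark}

\section{Appendix}

\begin{proof}[Proof of Lemma \ref{lem_geometry}]
Write $X=X_{l,i}$, $\zeta=\zeta^{l,i}$, $D=D(x)$ and
\[
\phi(s)=D_l(x-s\zeta)-4\sqrt{w_ls},\qquad s\ge0 .
\]
This expression is jointly convex in $(x,s)$, so $X$ is convex. Since $K_l$ is bounded, $\phi$ is coercive and attains its minimum. The set $X$ is the union of the sets $K_l+s\zeta+\mathbb{B}(0,4\sqrt{w_ls})$, so
\begin{equation}\label{distformula}
\dist_X(x)=\Big(\min_{s\ge0}\phi(s)\Big)_+ .
\end{equation}
In particular, $\dist_X(x)=0$ implies $x\in X$, so $X$ is closed. We also have $\norm{\zeta}\le2\cdot2^{l/4}$, and therefore
\begin{equation}\label{etazeta}
\eta\norm{\zeta}\le\sqrt{w_l}/4\le1/4 .
\end{equation}
From now on $i$ is typical for $x$.

\emph{Part $(i)$.} Let $y=x-w_l\zeta$. For $j\le l$, put $A=w_j+\delta_j(x)\ge\norm{x_j-c_j}$ and $\tau=w_l\norm{\zeta_j}$. Typicality gives $\norm{y_j-c_j}^2\le A^2+2\eta A\tau+\tau^2$. Hence $\norm{y_j-c_j}\le A+\eta\tau+\tau^2/(2A)$, and since $A\ge w_j$,
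\[
\delta_j(y)\le\delta_j(x)+\eta w_l\norm{\zeta_j}+\tfrac12w_l2^{-(l-j)/2}.
\]
The blocks $j>l$ are unchanged. Taking Euclidean norms over the blocks and using \eqref{etazeta},
\[
D_l(y)\le D_l(x)+\frac{w_l}{4}+\frac{w_l}{\sqrt2}\le D_l(x)+w_l .
\]
If $D_l(x)\le3w_l$, this gives $\phi(w_l)\le0$, so $x\in X$.

\emph{An estimate for parts $(ii)$ and $(iii)$.} In both parts $D_l(x)>3w_l$, by part $(i)$ and by \eqref{sandwich} respectively. Thus $D\le2D_l(x)$. Let $s\ge0$ and $y=x-s\zeta$. The vectors $x_j-c_j$ and $y_j-c_j$ have the same component orthogonal to $e_i$, so
\begin{equation}\label{noshrink}
\norm{y_j-c_j}\ge(1-\eta^2)\norm{x_j-c_j}.
\end{equation}
It follows that $(1-\eta^2)\delta_j(x)\le\delta_j(y)+\eta^2w_j$ for $j\le l$, and then $(1-\eta^2)D_l(x)\le D_l(y)+\eta^2$. Since $\eta^2\le w_l/64$, we conclude that
\begin{equation}\label{mlower}
D_l(x-s\zeta)\ge D_l(x)/2\ge D/4\qquad\forall s\ge0 .
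\end{equation}

\emph{Part $(ii)$.} Let $s$ minimize $\phi$. It is unique because $\phi$ is strictly convex, and positive because $D_l$ is Lipschitz while $\sqrt s$ has infinite slope at $0$. Put
\[
y=x-s\zeta,\qquad m=D_l(y)>0,\qquad u=\frac{y-\pi_{K_l}(y)}{m}=\nabla D_l(y).
\]
The point $x-\phi(s)u=\pi_{K_l}(y)+s\zeta+4\sqrt{w_ls}\,u$ belongs to $X$ and is at distance $\phi(s)>0$ from $x$. By \eqref{distformula}, it is $\pi_X(x)$. By \eqref{residual}, $u_j$ is a multiple of $x_j-(c_j+s\zeta_j)$ for $j\le l$, and a multiple of $x_j$ for $j>l$. The required inclusions therefore hold with $\alpha_j=1/(s\norm{\zeta_j})$ for $j\le l$ and $\alpha_j=0$ for $j>l$. These coefficients satisfy
\begin{equation}\label{alphabound}
\sum_j\alpha_j^2=\frac1{s^2}\sum_{j\le l}2^{-(l-j)/2}\le\frac4{s^2}.
\end{equation}
If $s\ge1$, this proves the claim. Assume $s<1$. The condition $\phi'(s)=0$ reads
\begin{equation}\label{stationary}
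2\sqrt{\frac{w_l}{s}}=-\langle u,\zeta\rangle=\frac sm\sum_{j\le l}a_j(y)\norm{\zeta_j}^2-\frac1m\sum_{j\le l}a_j(y)\langle x_j-c_j,\zeta_j\rangle .
\end{equation}
By typicality and \eqref{noshrink}, $a_j(y)|\langle x_j-c_j,\zeta_j\rangle|\le2\eta\norm{\zeta_j}\delta_j(y)$. The Cauchy--Schwarz inequality and \eqref{etazeta} then bound the last term of \eqref{stationary}, in absolute value, by $2\eta\norm{\zeta}\le\sqrt{w_l/s}$. For the first sum, \eqref{residual} and $\norm{\zeta_j}^2=\sqrt{w_j/w_l}$ give
\[
\sum_{j\le l}a_j(y)\norm{\zeta_j}^2\le\sqrt{\frac m{w_l}}\sum_{j\le l}\min\left\{\sqrt{\frac{w_j}m},\sqrt{\frac m{w_j}}\right\}\le7\sqrt{\frac m{w_l}},
\]
where we summed two geometric series with ratio $2^{-1/2}$. Hence $\sqrt{w_l/s}\le7s/\sqrt{mw_l}$. Together with \eqref{mlower}, this gives
\[
s^3\ge\frac{w_l^2m}{49}\ge\frac{w_l^2D}{196},\qquad\text{so}\qquad\frac{w_l^2}{s^2}\le36\left(\frac{w_l}{D}\right)^{2/3}.
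\]
The claim follows from \eqref{alphabound}.

\emph{Part $(iii)$.} Take any $s\ge0$ and put $m=D_l(x-s\zeta)$. By \eqref{mlower}, $m\ge D/4\ge256w_l$. In block $l$ we have $\zeta_l=e_i$, and typicality gives
\[
\norm{x_l-c_l-se_i}^2\ge\norm{x_l-c_l}^2-2\eta s\norm{x_l-c_l}+s^2\ge(1-\eta^2)s^2 .
\]
Thus $m\ge s/2-w_l$, and so $s\le4m$. It follows that $\phi(s)\ge m-8\sqrt{w_lm}\ge m/2\ge D/8$, and \eqref{distformula} completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem_smooth}]
Write $D=D(x)$ and $D_l=D_l(x)$.

\emph{Growth.} If $D\ge6$, then $f(x)\ge D_0^2/2\ge D^2/8$ by \eqref{sandwich}. If $0<D<6$, choose the integer $l\ge1$ with $6\cdot2^{-l}\le D<12\cdot2^{-l}$. When $l<J$, we have $D_l\ge3w_l$, so $f(x)\ge h_l(3w_l)=\frac32w_l^2\ge D^2/96$. When $l\ge J$, we have $D<12w_J$, so $f(x)\ge h_J(D)\ge\frac12D\min\{D,w_J\}\ge D^2/24$.

\emph{Smoothness.} We have
\[
\nabla f(x)=\sum_{l=0}^J\Psi_l(x-\pi_{K_l}(x)),\qquad\Psi_l(v)=h_l'(\norm v)\frac{v}{\norm v},\qquad\Psi_l(0)=0 .
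\]
The maps $x\mapsto x-\pi_{K_l}(x)$ are nonexpansive. Where the Jacobian of $\Psi_l$ exists, its eigenvalues are $h_l''(\norm v)$ and $h_l'(\norm v)/\norm v$. So every $\Psi_l$ is 1-Lipschitz. For $1\le l<J$, its local Lipschitz constant at $v$ is $0$ if $\norm v<w_l$, and at most $2w_l/\norm v$ otherwise. By \eqref{sandwich},
\begin{equation}\label{active}
D_l\ge w_l\quad\Longrightarrow\quad w_l\le D\le4D_l .
\end{equation}
The local Lipschitz constant of $\nabla f$ at any point is therefore at most $2+\sum_{l:\,w_l\le D}8w_l/D\le18$.

\emph{Coefficients.} If $D=0$, take $p_j=b_j=0$. Otherwise put $\gamma_l=h_l'(D_l)/D_l$, with $\gamma_l=0$ when $D_l=0$. By \eqref{residual}, the gradient has the stated form with $p_j\ge0$ and $b_j=a_j(x)\sum_{l\ge j}\gamma_l$. Also,
\[
\sum_{j\le l}a_j(x)\le\sum_{j\le l}\sqrt{D/w_j}\le4\sqrt{D/w_l}.
\]
For $1\le l<J$, relation \eqref{active} shows that $\gamma_l\le4w_l/D$, and that $\gamma_l=0$ unless $w_l\le D$. Finally, $\gamma_J=\min\{1,w_J/D\}\le\sqrt{w_J/D}$. Consequently
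\[
\sum_jb_j=\sum_{l=1}^J\gamma_l\sum_{j\le l}a_j(x)\le4+16\sum_{l:\,w_l\le D}\sqrt{w_l/D}\le60 .\qedhere
\]
\end{proof}

\end{document}
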